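# Reduction to white noise in Gaussian shift models with unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X_1,\dots,X_n$ be i.i.d. $N(\theta,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ is a nuisance parameter with $\|\Sigma\|\le1$. We ask for which $\kappa$ the sample can be converted, without knowledge of $\theta$ and $\Sigma$, into one observation from $N(\theta,\kappa I/n)$. When $d/n\to\gamma\in(0,\infty)$, the smallest total variation error of such a conversion has two thresholds,
$$\kappa_1=(1+\sqrt\gamma)^2,\qquad \kappa_2=1+\frac{5\gamma+3\sqrt{\gamma^2+8\gamma}}4 .$$
The error tends to one below $\kappa_1$, stays away from zero and one between the thresholds, and tends to zero above $\kappa_2$. Plugging in the sample covariance does not give a vanishing error, but an explicit rejection sampler does so for all $\kappa>\kappa_2$. When $n\ll d\ll n^2$, there is a single sharp threshold at $d/n$. When $d\gtrsim n^2$, the critical order is $\sqrt d$.

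**Keywords** Gaussian shift model · Nuisance parameter · Le Cam deficiency · Wishart distribution · Poincaré inequality

## 1 Introduction

Eliminating an unknown variance from inference about a normal mean is an old problem. Dantzig [6] showed that, with a fixed sample size and an unrestricted variance, no nontrivial test has power free of the variance. Stein [22] obtained such a test by two-stage sampling. Le Cam's deficiency [13] gives a general way to pose questions of this kind: it measures how accurately the data of one model can be simulated from the data of another. Exact comparisons of normal linear models were studied by Hansen and Torgersen [10].

Suppose that $X_1,\dots,X_n$ are i.i.d. $N(\theta,\Sigma)$ and $\|\Sigma\|\le1$. If the dimension is fixed, the nuisance parameter is easy to remove asymptotically. For any $\kappa>1$, add to the sample mean a centered normal vector with covariance $(\kappa I-S)/n$, where $S$ is the sample covariance. Since $S$ is consistent, the result is close in total variation to $N(\theta,\kappa I/n)$. Every procedure designed for white noise of known level can then be applied to it.

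When the dimension is comparable to $n$ or larger, $S$ is inconsistent and this argument fails. Many estimators of functionals $f(\theta)$ are built for white noise [3, 5], and other covariances have been treated for particular functionals or smoothness classes [4, 11, 12, 23]. Our starting point is the work of Koltchinskii and Zhilova [12, Propositions 1 and 2]. They perturb the sample mean by noise formed from differences of the observations and combine the values of $f$ at the perturbed points. For Hölder smooth $f$, this recovers the error bounds available for known covariance, even when $n=2$.

We ask whether a single data-driven perturbation can remove the covariance from the model itself, for all functionals and all bounded losses at once, and how much noise this requires. We find the exact amount when $d/n$ has a positive limit. A natural guess is the upper edge of the Marchenko–Pastur law, above which $\kappa I-S$ is a covariance matrix with high probability. That edge turns out to be only the first of two thresholds.

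## 2 Reduction to white noise

Let $n\ge2$ and $m:=n-1$, and denote
$$\xi:=\sqrt n(\bar X-\theta),\qquad S:=\frac1m\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^\top .$$
Then $\xi\sim N(0,\Sigma)$ is independent of $S$. A *reduction* is a random vector $Y$ generated from the sample by a Markov kernel that does not depend on $(\theta,\Sigma)$. We study the deficiency
$$\delta_{n,d}(\kappa):=\inf_Y\ \sup_{\theta\in\mathbb R^d,\ \|\Sigma\|\le1}d_{TV}\big(Y,\ N(\theta,\kappa I/n)\big),$$
where the infimum is over all reductions. A bound $\Sigma\preceq\Sigma_0$ with known invertible $\Sigma_0$ is brought to this form by a linear change of variables. Adding independent noise shows that $\delta_{n,d}(\kappa)$ is nonincreasing in $\kappa$.

The symbol $\|\cdot\|$ stands for Euclidean and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_1$ for the norm of $L_1(\mathbb R^d)$. The distance $d_{TV}\in[0,1]$ and the Kullback–Leibler divergence $\mathrm{KL}$ are applied to random variables through their laws. The density of $N(0,C)$ is $\varphi_C$, and $Z\sim N(0,I)$ is independent of all previously introduced variables. Constants $c,C>0$ may change from line to line but do not depend on $n,d$.

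Our reductions have the form $Y=\bar X+\eta/\sqrt n$, with $\eta$ generated from $S$. Their error is $d_{TV}(\xi+\eta,\sqrt\kappa Z)$. Two simple choices serve as benchmarks.

*Example 1* Let $\eta\sim N(0,\kappa I)$ ignore the data. Then $\mathrm{KL}(\xi+\eta\,\|\,\sqrt\kappa Z)\le d/(4\kappa^2)$, so Pinsker's inequality gives $\delta_{n,d}(\kappa)\le\sqrt d/\kappa$.

*Example 2* The *plug-in noise* $\eta^\circ$ has law $N(0,(\kappa I-S)_+)$ given $S$. Suppose $\Sigma=I$, $d/n\to\gamma>0$, and $\kappa>(1+\sqrt\gamma)^2$ is fixed. Given $S$, the variable $\|\xi+\eta^\circ\|^2$ is a weighted sum of independent $\chi_1^2$ variables, with mean $\kappa d+O_P(1)$ and variance $2d(\kappa^2+\gamma+o_P(1))$. The weights are bounded with high probability. Hence $(\|\xi+\eta^\circ\|^2-\kappa d)/\sqrt d$ tends to $N(0,2\kappa^2+2\gamma)$ instead of $N(0,2\kappa^2)$. The error does not vanish, however large $\kappa$ is.

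### 2.1 Dimension proportional to the sample size

The following is our main result.

**Theorem 1** *Suppose $n\to\infty$ and $d/n\to\gamma\in(0,\infty)$. Let $\kappa>0$ be fixed and let*
$$\kappa_1:=(1+\sqrt\gamma)^2,\qquad\kappa_2:=1+\frac{5\gamma+3\sqrt{\gamma^2+8\gamma}}4 .$$

1. *If $\kappa<\kappa_1$, then $\delta_{n,d}(\kappa)\to1$.*
2. *If $\kappa_1<\kappa<\kappa_2$, then $0<\liminf\delta_{n,d}(\kappa)\le\limsup\delta_{n,d}(\kappa)<1$.*
3. *If $\kappa>\kappa_2$, then $\delta_{n,d}(\kappa)\to0$.*

*For each fixed $\varepsilon\in(0,1)$, the same statements hold if the supremum defining $\delta_{n,d}$ is restricted to $(1-\varepsilon)I\preceq\Sigma\preceq I$.*

For $d=n$, the thresholds are $4$ and $9/2$. They do not move even if $\Sigma$ is known in advance to within one percent in operator norm.

The reduction in statement 3 is explicit. If $\|S\|<\kappa$, put
$$H:=S(\kappa I-S)^{-1},\qquad a:=\frac{\operatorname{tr}H^2}m,\qquad \zeta(z):=\frac{\langle Hz,z\rangle-\operatorname{tr}H}{\sqrt{2m}} .$$
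If also $a<1$, draw $z\sim N(0,I)$ and accept it with probability
$$\exp\Big\{-\frac{\zeta(z)^2}{2(1-a)}\Big\}.$$
Repeat until acceptance and set $\eta^*:=(\kappa I-S)^{1/2}z$. If $\|S\|\ge\kappa$ or $a\ge1$, take $\eta^*\sim N(0,I)$.

**Theorem 2** *Under the assumptions of Theorem 1, for all $\kappa>\kappa_2$,*
$$\sup_{\|\Sigma\|\le1}d_{TV}\big(\eta^*,\ N(0,\kappa I-\Sigma)\big)\to0 .$$

Informally, the error of $S$ creates the excess fluctuation seen in Example 2. The rejection step compensates by lowering the variance of $\zeta$ from $a$ to about $a-a^2$. This requires $a\le1$, and $\kappa_2$ is the point at which the limit of $a$ under $\Sigma=I$ equals one.

Since $\eta^*$ and $\xi$ are independent, Theorem 2 implies statement 3 of Theorem 1, as well as the following corollary.

**Corollary 1** *Let $\kappa>\kappa_2$ and $Y:=\bar X+\eta^*/\sqrt n$. Uniformly in $\theta$, in $\|\Sigma\|\le1$, in functionals $f$ and in Borel estimators $T$,*
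$$d_{TV}\Big(T(Y)-f(\theta),\ T\big(\theta+\sqrt{\kappa/n}\,Z\big)-f(\theta)\Big)\to0 .$$

Thus limit laws, coverage probabilities and power functions carry over from white noise of level $\kappa/n$, and they do not involve $\Sigma$. No smoothness of $f$ is needed.

*Remark 1* The closest earlier results known to us concern other pairs of models. Sample amplification [1] produces a larger sample from the same unknown distribution, including a Gaussian with unknown covariance. The reductions in [15, 16] start from a known noise law and change that law or the mean. We are not aware of an earlier determination of either threshold in Theorem 1. We leave open the boundary cases $\kappa=\kappa_1,\kappa_2$ and the value of the deficiency between them.

### 2.2 Other dimensions

The next bound for the plug-in noise holds for all $n$ and $d$.

**Proposition 1** *Suppose $\kappa\ge(1+3\varepsilon)(1+\sqrt{d/m})^2$ for some $\varepsilon>0$, and $\|\Sigma\|\le1$. There is a random vector $\tilde Y$ such that*
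$$d_{TV}(\xi+\eta^\circ,\tilde Y)\le e^{-c(m+d)},\qquad \mathrm{KL}(\tilde Y\,\|\,\sqrt\kappa Z)\le C\Big(\frac{d^2}{m^2\kappa^3}+e^{-c(m+d)}\Big),$$
*where $c,C$ depend only on $\varepsilon$.*

In particular, if $d/n\to0$, then $\delta_{n,d}(\kappa)\to0$ for every fixed $\kappa>1$. In the opposite regime we obtain the following result.

**Theorem 3** *Suppose $d/n\to\infty$, where $n\ge2$ may be bounded and $\kappa$ may depend on $n,d$.*

1. *If $\liminf\kappa m/d>1$ or $\kappa/\sqrt d\to\infty$, then $\delta_{n,d}(\kappa)\to0$.*
2. *If $\limsup\kappa m/d<1$ and $\kappa/\sqrt d\to0$, then $\delta_{n,d}(\kappa)\to1$.*

*Remark 2* Our lower bounds concern reductions, and do not assert that a given functional becomes harder to estimate. For $n=2$, a reduction must inflate the variance by a factor of order at least $\sqrt d$, whereas Proposition 1 of [12] loses only a constant for smooth functionals. That result therefore cannot be explained by a reduction to white noise of comparable level.

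## 3 Proofs

Let $G$ be a $d\times m$ matrix with independent standard normal entries and let $W:=GG^\top/m$. We can assume that $S=\Sigma^{1/2}W\Sigma^{1/2}$. The ordered eigenvalues then satisfy
$$\lambda_{\min}(\Sigma)\lambda_j(W)\le\lambda_j(S)\le\|\Sigma\|\lambda_j(W).\tag{1}$$
Besides the Gaussian concentration, logarithmic Sobolev and transportation inequalities [14], we use the following facts.

- For $t\ge0$, $\mathbb P\{\|G\|\ge\sqrt m+\sqrt d+t\}\le e^{-t^2/2}$. If $m\ge d$, then also $\mathbb P\{s_{\min}(G)\le\sqrt m-\sqrt d-t\}\le e^{-t^2/2}$ [7].
- If $m\ge d+4$ and $t\ge1$, then $\mathbb P\{s_{\min}(G)^{-1}\ge e\sqrt m\,t/(m-d+1)\}\le t^{-(m-d+1)}$ [9, Proposition 10.4].
- Suppose $d/m\to\gamma\in(0,\infty)$ and $\Sigma$ is independent of $G$. If the spectral distribution of $\Sigma$ has a nonrandom limit in probability, so does that of $S$. For $\Sigma=I$, the limit is the Marchenko–Pastur law $\mu_\gamma$, with upper edge $\kappa_1$. For $\kappa>\kappa_1$, the function $\psi(\kappa):=\int\frac x{\kappa-x}\mu_\gamma(dx)$ satisfies $\kappa\psi=(1+\psi)(1+\gamma\psi)$ [2].

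We begin by identifying the second threshold.

**Lemma 1** *For $\kappa>\kappa_1$, let*
$$A(\kappa):=\gamma\int\frac{x^2}{(\kappa-x)^2}\,\mu_\gamma(dx).$$
*Then $A$ is strictly decreasing, $\kappa_2>\kappa_1$, and $A(\kappa_2)=1$.*

*Proof* Monotonicity is clear. Write $\kappa=(1+u)(1+\gamma/u)$ with $u>\sqrt\gamma$. The branch of $\psi$ that vanishes at infinity is $\psi=1/u$, so $\psi'(\kappa)=-1/(u^2-\gamma)$. Therefore
$$A=-\gamma(\kappa\psi)'=\frac{\gamma(1+\gamma+2\gamma/u)}{u^2-\gamma},\qquad 1-A=\frac{(u+\gamma)(u^2-\gamma u-2\gamma)}{u(u^2-\gamma)} .$$
The last expression vanishes at $u=(\gamma+\sqrt{\gamma^2+8\gamma})/2>\sqrt\gamma$. There $\gamma/u=(u-\gamma)/2$, which gives $\kappa=\kappa_2$. □

The proof of Theorem 2 compares the density of $\eta^*$ with a signed kernel that solves the problem exactly. Passing from a signed kernel to a Markov kernel is also the strategy of [15, 16]. Our kernel is a multivariate form of the unbiased estimators with imaginary noise in [17, 21].

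Choose a $d\times m$ matrix $R$ with $RR^\top=mS$, let $U$ be uniform on the unit sphere of $\mathbb R^m$, and define
$$k_S(y):=\varphi_{\kappa I}(y)\,\mathbb E_U\Big[e^{\|RU\|^2/(2\kappa)}\cos\frac{\langle y,RU\rangle}\kappa\Big].$$
This function is integrable. Its Fourier transform is
$$e^{-\kappa\|t\|^2/2}\,\mathbb E_Ue^{\langle t,RU\rangle}=e^{-\kappa\|t\|^2/2}\,\Psi\Big(\frac{\langle St,t\rangle}2\Big),\qquad \Psi(x):=\sum_{j\ge0}\frac{\Gamma(m/2)(mx/2)^j}{j!\,\Gamma(m/2+j)} .$$
In particular, $\int k_S=1$. Now $\langle St,t\rangle$ has the law of $\langle\Sigma t,t\rangle\chi_m^2/m$, and termwise integration gives $\mathbb E\Psi(x\chi_m^2/m)=e^x$. Consequently, if $\kappa>1$ and $\mathbb E\|k_S\|_1<\infty$, then
$$\mathbb Ek_S=\varphi_{\kappa I-\Sigma}.\tag{2}$$

To control $k_S$, we write it as a mixture of complex Gaussian densities. For $\operatorname{Re}v>0$, the function $(2\pi v)^{-1/2}e^{-y^2/(2v)}$ has Fourier transform $e^{-vt^2/2}$. Taking products in an eigenbasis of $S$ defines $\varphi_{\kappa I-wS}$ for complex $w$ with $\kappa I-(\operatorname{Re}w)S\succ0$. With $\lambda_j:=\lambda_j(S)$, denote
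$$J(r):=r-1-\log r,\qquad\Lambda(r):=re^{mJ(r)/2},\qquad a_r:=\frac1m\sum_j\Big(\frac{\lambda_j}{r\kappa-\lambda_j}\Big)^2 .$$
Note that $a_1=a$.

**Lemma 2** *Let $m\ge3$, $r\ge1$ and $\|S\|<r\kappa$. There are numbers $c_m\sim\sqrt{m/(4\pi)}$ such that*
$$k_S=c_m\Lambda(r)\int_{\mathbb R}\varphi_{\kappa I-S/(r(1+is))}\,e^{imrs/2}(1+is)^{-m/2}\,ds,\tag{3}$$
*and*
$$\|\varphi_{\kappa I-S/(r(1+is))}\|_1\le\exp\Big\{\frac{ma_rs^2}{4(1+s^2)^2}\Big\}.\tag{4}$$
*Moreover, for fixed $a_0\in(0,1)$ and all large $m$,*
$$\|k_S\|_1\le C\Lambda(r)e^{m(a_r-a_0)_+}.\tag{5}$$

*Proof* The one-dimensional complex Gaussian density has $L_1$-norm $(1+(\operatorname{Im}v/\operatorname{Re}v)^2)^{1/4}$. For $v=\kappa-\lambda/(r(1+is))$,
$$\frac{|\operatorname{Im}v|}{\operatorname{Re}v}=\frac{\lambda|s|}{r\kappa(1+s^2)-\lambda}\le\frac\lambda{r\kappa-\lambda}\cdot\frac{|s|}{1+s^2}.$$
This gives (4).

For $\beta>1$, Laplace's formula reads
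$$\frac1{2\pi i}\int_{\operatorname{Re}z=r}e^{mz/2}z^{-\beta}dz=\frac{(m/2)^{\beta-1}}{\Gamma(\beta)} .$$
Apply it with $\beta=m/2+j$, substitute $z=r(1+is)$ and sum the series for $\Psi$. We get
$$\Psi(x)=c_m\Lambda(r)\int e^{x/(r(1+is))}e^{imrs/2}(1+is)^{-m/2}ds,\qquad c_m:=\frac{\Gamma(m/2)e^{m/2}}{2\pi(m/2)^{m/2-1}} .$$
Stirling's formula gives the asymptotics of $c_m$. The integral in (3) converges in $L_1$ by (4), and the two sides of (3) have the same Fourier transform.

Finally, $s^2/(1+s^2)^2\le1\wedge\log(1+s^2)$. Thus (3) and (4) imply
$$\|k_S\|_1\le\Lambda(r)e^{m(a_r-a_0)_+}\,c_m\int(1+s^2)^{-m(1-a_0)/4}ds,$$
and the last integral is $O(m^{-1/2})$. □

On typical values of $S$, the kernel is close to the conditional density $p_S$ of $\eta^*$.

**Lemma 3** *Fix $\kappa'<\kappa$ and $a_0<1$. As $m\to\infty$, $\|k_S-p_S\|_1\to0$ uniformly over $S$ with $\|S\|\le\kappa'$ and $a\le a_0$.*

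*Proof* Consider any sequence of such matrices. Use (3) with $r=1$ and $s=x\sqrt{2/m}$. Let $\rho_x$ be the ratio $\varphi_{\kappa I-S/(1+is)}/\varphi_{\kappa I-S}$ evaluated at $(\kappa I-S)^{1/2}Z$, and let $\zeta:=\zeta(Z)$. In an eigenbasis of $S$,
$$\rho_x=\prod_j(1+e_j)^{-1/2}\exp\Big\{\frac{e_jZ_j^2}{2(1+e_j)}\Big\},\qquad e_j:=\frac{\lambda_j}{\kappa-\lambda_j}\cdot\frac{is}{1+is}.$$
For fixed $x$, we have $\max_j|e_j|\to0$, $\sum_j|e_j|^2=O(1)$ and $\mathbb E\zeta^2=a$. Hence
$$\log\rho_x=\frac12\sum_je_j(Z_j^2-1)+\frac14\sum_je_j^2(1-2Z_j^2)+o_P(1)=ix\zeta+\frac{ax^2}2+o_P(1).$$
The variable $|\rho_x|e^{-ax^2/2}$ tends to one in probability and has mean at most one by (4). It therefore converges in mean, and it follows that $\mathbb E|\rho_x-e^{ix\zeta+ax^2/2}|\to0$.

The weight $w_m(x):=c_m\sqrt{2/m}\,e^{ims/2}(1+is)^{-m/2}$ tends to $(2\pi)^{-1/2}e^{-x^2/2}$. By (4), for large $m$,
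$$|w_m(x)|\,\mathbb E|\rho_x|\le C\Big(1+\frac{2x^2}m\Big)^{-m(1-a_0)/4}\le\frac C{1+(1-a_0)x^2/2}.$$
Dominated convergence and evaluation of a Gaussian integral now give
$$\mathbb E\Big|\int w_m(x)\rho_x\,dx-(1-a)^{-1/2}e^{-\zeta^2/(2(1-a))}\Big|\to0 .$$
By (3), this says that $k_S$ is within $o(1)$ in $L_1$ of a multiple of $p_S$. Both $k_S$ and $p_S$ integrate to one, so the multiple tends to one. □

Rare values of $S$ need separate attention, because the bound (5) can be exponentially large. The following tail estimate has the rate needed to offset it.

**Lemma 4** *For all $x\ge1$, $\ \mathbb P\{\|G\|\ge\sqrt d+\sqrt{mx}\}\le e^{-mJ(x)/2}$.*

*Proof* For unit vectors $u,v$, compare the processes $\langle Gu,v\rangle+g_0$ and $\langle g_1,u\rangle+\langle g_2,v\rangle$, where $g_0,g_1,g_2$ are standard normal and independent of each other and of $G$. The variances agree, and the covariances differ by $(1-\langle u,u'\rangle)(1-\langle v,v'\rangle)\ge0$. For $t\ge0$, Slepian's inequality and Gaussian concentration give
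$$e^{t^2/2}\,\mathbb Ee^{t\|G\|}\le\mathbb Ee^{t\chi_d}\,\mathbb Ee^{t\chi_m}\le e^{t\sqrt d+t^2/2}\,\mathbb Ee^{t\chi_m}.$$
Put $y:=\sqrt{mx}$ and $t:=y(1-1/x)$, and use $\chi_m\le y/2+\chi_m^2/(2y)$. Markov's inequality bounds the probability by $e^{-ty/2}(1-t/y)^{-m/2}=e^{-mJ(x)/2}$. □

These lemmas yield Theorem 2.

*Proof* By Lemma 1, we can fix $a_0\in(A(\kappa),1)$. Fix also $\kappa'\in(\kappa_1,\kappa)$ and define
$$r:=1\vee\frac{\|W\|}{\kappa'},\qquad\bar a:=\frac1m\sum_jg(\lambda_j(W)),\qquad g(x):=\Big(\frac{x\wedge\kappa'}{\kappa-(x\wedge\kappa')}\Big)^2 .$$
By (1), $\|S\|<r\kappa$ and $a_r\le\bar a$ for every $\|\Sigma\|\le1$. Thus (5) gives
$$\|k_S\|_1\le C\Lambda(r)e^{m(\bar a-a_0)_+},\tag{6}$$
with a right-hand side that does not depend on $\Sigma$. We show that it is uniformly integrable for large $m$.

The function $y\mapsto g(y^2)$ is Lipschitz. The Hoffman–Wielandt inequality for singular values therefore shows that $m\bar a$ is a $C$-Lipschitz function of $G$ in the Hilbert–Schmidt norm. Also $\mathbb E\bar a\to A(\kappa)<a_0$. By Gaussian concentration, $\mathbb P\{\bar a>a_0\}\to0$, and $e^{m(\bar a-a_0)_+}$ is bounded in every $L_p$.

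Next choose $\alpha>1$ with $\sqrt\alpha+\sqrt\gamma<\sqrt{\kappa'}$. For $x\ge1$, we have $J(\alpha x)\ge\alpha J(x)+(\alpha-1)\log x$. For large $m$, Lemma 4 then gives
$$\mathbb P\{r>x\}\le e^{-mJ(\alpha x)/2}\le\Lambda(x)^{-\alpha},\qquad x\ge1 .$$
Since $\Lambda$ increases from $1$ to $\infty$ on $[1,\infty)$, the variable $\Lambda(r)$ is bounded in $L_p$ for $p<\alpha$. By Hölder's inequality, the right-hand side of (6) is bounded in some $L_p$ with $p>1$.

The event $\{r=1,\ \bar a\le a_0\}$ has probability tending to one, and Lemma 3 applies on it. On its complement, use $\|p_S-k_S\|_1\le1+\|k_S\|_1$ and uniform integrability. We obtain $\sup_\Sigma\mathbb E\|p_S-k_S\|_1\to0$. Since $\eta^*$ has density $\mathbb Ep_S$, identity (2) completes the proof. □

Next we prove Proposition 1. The representation of the score used below follows [18].

*Proof* Let $\kappa':=(1+\varepsilon)(1+\sqrt{d/m})^2$ and $\tau:=\varepsilon\kappa/(1+3\varepsilon)$. Let $\tilde G$ be the Hilbert–Schmidt projection of $G$ onto the operator norm ball of radius $\sqrt{m\kappa'}$. Set
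$$\tilde S:=m^{-1}\Sigma^{1/2}\tilde G\tilde G^\top\Sigma^{1/2},\qquad\Delta:=\Sigma-\tilde S .$$
The tail bound for $\|G\|$ gives $\mathbb P\{\tilde S\ne S\}\le e^{-c(m+d)}$ and $\mathbb E\|S-\tilde S\|_{HS}^2\le Ce^{-c(m+d)}$. Moreover, $2\tau I\preceq\kappa I+\Delta\preceq2\kappa I$, and the map $G\mapsto\Delta$ is $2\sqrt{\kappa/m}$-Lipschitz in Hilbert–Schmidt norms.

Given $G$, draw $V\sim N(0,(\kappa-\tau)I+\Delta)$, and put $\tilde Y:=V+\sqrt\tau Z$. The total variation bound is then clear.

Let $p$ be the density of $\tilde Y$ and let $\bar\Delta:=\mathbb E(\Delta|V)$. For a smooth compactly supported vector field $\Phi$, integration by parts gives
$$\mathbb E\langle\kappa\nabla\log p(\tilde Y)+\tilde Y,\Phi(\tilde Y)\rangle=\mathbb E\operatorname{tr}(\Delta\Phi'(\tilde Y))=\mathbb E\operatorname{tr}(\bar\Delta\Phi'(\tilde Y))=\tau^{-1/2}\,\mathbb E\langle\bar\Delta Z,\Phi(\tilde Y)\rangle .$$
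So $\kappa\nabla\log p(\tilde Y)+\tilde Y=\tau^{-1/2}\mathbb E(\bar\Delta Z|\tilde Y)$. The logarithmic Sobolev inequality yields
$$\mathrm{KL}(\tilde Y\,\|\,\sqrt\kappa Z)\le\frac{\mathbb E\|\bar\Delta\|_{HS}^2}{2\kappa\tau}.$$

Apply the transportation inequality $W_2^2\le2\,\mathrm{KL}$ to the conditional law of $G$ given $V$. In terms of the mutual information $\mathcal I(G;V)$, it gives
$$\mathbb E\|\bar\Delta\|_{HS}^2\le\|\mathbb E\Delta\|_{HS}^2+\frac{8\kappa}m\,\mathcal I(G;V).$$
Here $\|\mathbb E\Delta\|^2_{HS}\le Ce^{-c(m+d)}$, and
$$\mathcal I(G;V)\le\mathbb E\,\mathrm{KL}\big(N(0,(\kappa-\tau)I+\Delta)\,\|\,N(0,(\kappa-\tau)I)\big)\le C\kappa^{-2}\,\mathbb E\|\Delta\|_{HS}^2 .$$
The claim follows from $\mathbb E\|S-\Sigma\|_{HS}^2\le2d^2/m$. □

For the lower bounds, we make $\Sigma$ random. From now on, $d\to\infty$. Fix $\varepsilon\in(0,1)$, let $b:=1-\varepsilon/2$ and $N:=Ld$, and let $\Sigma^{-1}$ be Wishart with $N$ degrees of freedom and scale matrix $I/(bN)$. Choose the integer $L\ge2$ so large that
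$$\mathbb P\{(1-\varepsilon)I\preceq\Sigma\preceq I\}\ge1-2e^{-cd}.\tag{7}$$
By the facts listed above, every fixed moment of $\|\Sigma\|$ is bounded for large $d$. Also $d^{-1}\operatorname{tr}\Sigma^i$ converges in every $L_p$ to a constant $t_i$, with $t_1=bL/(L-1)$. By conjugacy, the law of $\Sigma^{-1}$ given $S$ is Wishart with $M:=N+m$ degrees of freedom and scale matrix $(bNI+mS)^{-1}$.

Let $\delta^\varepsilon_{n,d}\le\delta_{n,d}$ denote the deficiency restricted to $(1-\varepsilon)I\preceq\Sigma\preceq I$.

**Lemma 5** *Let $R_d:=\sqrt d+d^{1/4}$. There is a random vector $\eta$, conditionally independent of $(\Sigma,\xi)$ given $S$, such that $\|\eta\|\le(\sqrt\kappa+1)R_d$ and*
$$d_{TV}\big((\Sigma,\xi+\eta),(\Sigma,\sqrt\kappa Z)\big)\le\delta^\varepsilon_{n,d}(\kappa)+o(1).\tag{8}$$

*Proof* Take a reduction $Y$ that is optimal up to $o(1)$. By sufficiency, we can assume that it is generated from $x:=\sqrt n\bar X$ and $S$. Let $\sqrt n\theta\sim N(0,t^2I)$ be independent of $(\Sigma,S,\xi)$. By (7), the vector $\eta_0:=\sqrt nY-x$ satisfies (8).

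Now replace $x=\sqrt n\theta+\xi$ by a $N(0,t^2I)$ vector independent of $(\Sigma,S,\xi)$. This changes the joint law by at most $\mathbb E(1\wedge\|\xi\|/t)$, which is $o(1)$ if $t$ grows fast enough. After the replacement, $\eta_0$ has the required conditional independence.

Put $\eta:=\eta_0\mathbf 1\{\|\eta_0\|\le(\sqrt\kappa+1)R_d\}$. If $\|\xi\|\le R_d$ and $\|\xi+\eta_0\|\le\sqrt\kappa R_d$, then $\eta=\eta_0$. Hence truncation lowers the probability of any subset of $\{(\Sigma,y):\|y\|\le\sqrt\kappa R_d\}$ by at most $\mathbb P\{\|\xi\|>R_d\}=o(1)$. This set carries all but $o(1)$ of the law of $(\Sigma,\sqrt\kappa Z)$, so (8) is preserved. □

Until the proof of Theorem 3, assume that $d/n\to\gamma\in(0,\infty)$ and that $\kappa$ is fixed. Then $\|S\|$ has bounded moments, and the spectral distribution of $S$ has a nonrandom limit $\mu$ supported in $[0,\kappa_1]$. By (1) and (7), each moment of $\mu$ tends to the corresponding moment of $\mu_\gamma$ as $\varepsilon\to0$.

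A test between the two laws in (8) may use $\Sigma$ but not $S$. The next lemma lets it imitate any polynomial in $S$. The proof uses the Stein–Haff identity [8], which was combined with an inverse Wishart prior for a different lower bound in [20].

**Lemma 6** *For every polynomial $q$, there is a polynomial $p$, not depending on $n,d$, such that $\|\mathbb E(p(\Sigma)|S)-q(S)\|\to0$ in $L_r$ for all $r<\infty$.*

*Proof* The conditional log-density of $\Omega:=\Sigma^{-1}$ has gradient $\frac12[(M-d-1)\Sigma-bNI-mS]$. For an orthonormal basis $(E_\alpha)$ of the symmetric matrices, with $\partial_\alpha$ the derivative in $\Omega$ along $E_\alpha$,
$$\partial_\alpha\Sigma^k=-\sum_{i=1}^k\Sigma^iE_\alpha\Sigma^{k+1-i},\qquad\sum_\alpha E_\alpha\Sigma^iE_\alpha=\frac12\big(\Sigma^i+\operatorname{tr}(\Sigma^i)I\big).$$
For fixed $k$ and large $d$, the density vanishes to a sufficiently high order at the boundary to integrate by parts. This gives
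$$(bNI+mS)\,\mathbb E(\Sigma^k|S)=\mathbb E\Big((M-k-1)\Sigma^{k+1}-\sum_{i=0}^k\operatorname{tr}(\Sigma^i)\Sigma^{k+1-i}\,\Big|\,S\Big).$$
Define a linear operator on polynomials by
$$\mathcal Dx^k:=(1+L\gamma)x^{k+1}-bL\gamma x^k-\gamma\sum_{i=0}^kt_ix^{k+1-i}.$$
Dividing the identity by $m$ shows that, for each polynomial $p$,
$$\big\|\mathbb E((\mathcal Dp)(\Sigma)|S)-S\,\mathbb E(p(\Sigma)|S)\big\|\to0$$
in every $L_r$. By induction on the degree, $p:=q(\mathcal D)1$ has the required property. □

For such a pair $q,p$, denote
$$P:=p(\Sigma),\qquad\bar P:=\mathbb E(P|S),\qquad Q(y):=\langle Py,y\rangle-\kappa\operatorname{tr}P .$$
Under the target law,
$$d^{-1}\mathbb EQ(\sqrt\kappa Z)^2=2\kappa^2d^{-1}\mathbb E\operatorname{tr}P^2\to\sigma_p^2\tag{9}$$
for a finite constant $\sigma_p^2$.

To describe $Q$ given $S$, let $F$ be a $d\times M$ standard normal matrix and let $g\in\mathbb R^M$ be an independent standard normal vector. Put $K:=\sqrt M(FF^\top)^{-1}F$ and $B:=(bNI+mS)/M$. Given $S$, the pair $(\Sigma,\xi)$ has the law of
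$$\big(B^{1/2}KK^\top B^{1/2},\ B^{1/2}Kg\big).$$
For nonrandom $S$ and $x$, use this representation to define
$$D(S,x):=d^{-1/2}\big(Q(\xi+x)-\mathbb EQ(\xi+x)\big),\qquad v(S,x):=\mathbb ED(S,x)^2 .$$

**Lemma 7** *For orthogonal $O$, $v(OSO^\top,Ox)=v(S,x)$. With $\ell:=1+\|S\|+\|S'\|+(\|x\|+\|x'\|)/\sqrt d$, for large $d$,*
$$\|D(S,x)\|_{L_4}\le C\ell^C,\qquad\|D(S,x)-D(S',x')\|_{L_4}\le C\ell^C\Big(\|S-S'\|^{1/2}+\frac{\|x-x'\|}{\sqrt d}\Big).$$

*Proof* The first claim follows from the orthogonal invariance of $F$.

The variable $Q(\xi+x)$ is a fixed linear combination of terms $\operatorname{tr}\Pi$, $\langle\Pi x,x\rangle$, $\langle\Pi g,x\rangle$ and $\langle\Pi g,g\rangle$, where each $\Pi$ is a product of factors $K$, $K^\top$ and $B^{1/2}$. The derivative of $F\mapsto K$ has norm at most $3\|K\|^2/\sqrt M$ with respect to Hilbert–Schmidt norms. Hence the gradient of each term in $(F,g)$ has norm at most
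$$C\ell^C(1+\|K\|)^C\,(d+\|g\|^2)/\sqrt d .$$
All fixed moments of $\|K\|$ are bounded for large $d$. The first bound now follows from the Gaussian Poincaré inequality in $L_4$, namely $\mathbb E|h-\mathbb Eh|^4\le C\,\mathbb E\|\nabla h\|^4$ [19]. The rank-deficient matrices $F$ have codimension at least two, so our functions lie in the Sobolev space on which this inequality holds.

The difference at $(S,x)$ and $(S',x')$ telescopes into terms of the same form, with one factor replaced by $B^{1/2}-B'^{1/2}$ or by $x-x'$. Since $\|B^{1/2}-B'^{1/2}\|\le\|S-S'\|^{1/2}$, the same argument gives the second bound. □

We can now complete the proof of Theorem 1.

*Proof* Statement 3 follows from Theorem 2. For $\kappa>\kappa_1$, Proposition 1 and the inequality $1-d_{TV}\ge\frac12e^{-\mathrm{KL}}$ give $\limsup\delta_{n,d}(\kappa)<1$. It remains to prove the lower bounds for $\delta^\varepsilon_{n,d}$, and it suffices to do so for small $\varepsilon$.

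For the vector $\eta$ of Lemma 5, conditional independence gives
$$\mathbb E\big(Q(\xi+\eta)\,|\,S,\eta\big)=\langle\bar P\eta,\eta\rangle-\operatorname{tr}\big(\bar P(\kappa I-S)\big)+\mathbb E\big(\operatorname{tr}(P(\Sigma-S))\,|\,S\big).\tag{10}$$
The same identity holds for $\eta^\circ$. The last term is bounded in $L_2$, because, given $\Sigma$, the variable $\operatorname{tr}(P(\Sigma-S))$ has mean zero and variance $2m^{-1}\operatorname{tr}((P\Sigma)^2)$. Lemmas 6 and 7 therefore imply
$$d^{-1}Q(\xi+\eta)=d^{-1}\langle q(S)\eta,\eta\rangle-\int q(x)(\kappa-x)\mu(dx)+o_P(1).\tag{11}$$

Suppose first that $\kappa<\kappa_1$. Since $\mu_\gamma$ has mass above $\kappa$, we have $\int x^k(\kappa-x)\mu_\gamma(dx)<0$ for some $k$. For small $\varepsilon$, the same holds for $\mu$. Take $q(x)=x^k$. As $q(S)\succeq0$, relation (11) shows that $Q(\xi+\eta)\ge cd$ with probability tending to one. By (9), $Q(\sqrt\kappa Z)=O_P(\sqrt d)$. So the distance in (8) tends to one, which proves statement 1.

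Now let $\kappa_1<\kappa<\kappa_2$, so that $A(\kappa)>1$. For $q(x)=x/(\kappa-x)^2$,
$$\gamma\Big(\int xq\,d\mu_\gamma\Big)^2-\int(\kappa-x)^2q^2\,d\mu_\gamma=\frac{A(\kappa)(A(\kappa)-1)}\gamma>0 .$$
Approximate this function uniformly on $[0,\kappa_1]$ by a polynomial $q_0$, and then take $\varepsilon$ small, so that
$$\omega:=\gamma\Big(\int xq_0\,d\mu\Big)^2-\int(\kappa-x)^2q_0^2\,d\mu>0 .$$
Suppose that $\delta^\varepsilon_{n,d}(\kappa)\to0$ along a subsequence. We derive a contradiction along it in three steps. Below, $P,Q,D,v$ are those associated with $q_0$.

*Step 1: $\eta$ and $\eta^\circ$ give the same conditional variance.* Applying (8), (9) and (11) to an arbitrary polynomial $q$, we get
$$d^{-1}\langle q(S)\eta,\eta\rangle\to\int q(x)(\kappa-x)\mu(dx)\quad\text{in probability}.$$
The same holds for $\eta^\circ$ by its definition. Also $\|S\|\le\kappa$ outside an event of probability $O(e^{-cd})$.

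Fix $h>0$ and partition $[0,\kappa]$ into finitely many intervals of length at most $h$, with division points that are not atoms of $\mu$. Let $\Pi_j$ be the corresponding spectral projections of $S$. On a compact interval, convergence of moments implies weak convergence. Hence $\|\Pi_j\eta\|^2/d$ and $\|\Pi_j\eta^\circ\|^2/d$ have the same limit in probability. It follows that there is an orthogonal $O$ commuting with all $\Pi_j$ such that $\|O\eta-\eta^\circ\|=o_P(\sqrt d)$.

Round each eigenvalue of $S$ down to the left endpoint of its interval. The resulting matrix $S'$ commutes with $O$, so $v(S',\eta)=v(S',O\eta)$. By Lemma 7,
$$|v(S,\eta)^{1/2}-v(S,\eta^\circ)^{1/2}|\le C\sqrt h+o_P(1).$$
Here $h$ is arbitrary, and both variances are uniformly integrable by Lemma 7. Thus
$$\mathbb Ev(S,\eta)-\mathbb Ev(S,\eta^\circ)\to0.\tag{12}$$

*Step 2: computation for $\eta^\circ$.* In the following expectations, we can replace $(\kappa I-S)_+$ by $\kappa I-S$ with an exponentially small error. With $\Delta:=\Sigma-S$, conditioning on $(\Sigma,S)$ gives
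$$\mathbb EQ(\xi+\eta^\circ)^2=2\,\mathbb E\operatorname{tr}\big((P(\kappa I+\Delta))^2\big)+\mathbb E(\operatorname{tr}P\Delta)^2+o(1).$$
The second term is $O(1)$. For the first, use $\mathbb E(\Delta|\Sigma)=0$ and
$$\mathbb E\big(\operatorname{tr}((P\Delta)^2)\,|\,\Sigma\big)=m^{-1}\big[(\operatorname{tr}P\Sigma)^2+\operatorname{tr}((P\Sigma)^2)\big].$$
The variable $d^{-1}\operatorname{tr}P\Sigma$ converges in $L_2$ to a constant. Its mean equals $d^{-1}\mathbb E\operatorname{tr}\bar PS$, so the constant is $\int xq_0\,d\mu$. Therefore
$$d^{-1}\mathbb EQ(\xi+\eta^\circ)^2\to\sigma_p^2+2\gamma\Big(\int xq_0\,d\mu\Big)^2 .$$
On the other hand, (10), Lemma 6 and the conditional normality of $\eta^\circ$ give
$$d^{-1}\mathbb E\big[\mathbb E(Q(\xi+\eta^\circ)\,|\,S,\eta^\circ)^2\big]\to2\int(\kappa-x)^2q_0^2\,d\mu .$$
The difference of the two left-hand sides is $\mathbb Ev(S,\eta^\circ)$. By (12),
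$$\mathbb Ev(S,\eta)\to\sigma_p^2+2\omega.\tag{13}$$

*Step 3: the conditional variance exceeds the target variance.* Write $d^{-1/2}Q(\xi+\eta)=U_d+D_d$, where $U_d$ is the conditional mean given $(S,\eta)$. Then $\mathbb E(D_d|U_d)=0$ and $\mathbb ED_d^2=\mathbb Ev(S,\eta)$. By Lemma 7, $D_d$ is bounded in $L_4$. By (8) and (9), the sum $U_d+D_d$ is tight, and each of its limit laws has second moment at most $\sigma_p^2$.

Pass to a further subsequence on which $(U_d,D_d)$ converges in law to $(U_\infty,D_\infty)$. Uniform integrability and (13) give $\mathbb E(D_\infty|U_\infty)=0$ and $\mathbb ED_\infty^2=\sigma_p^2+2\omega$. Both $D_\infty$ and $U_\infty+D_\infty$ are square integrable, and hence
$$\sigma_p^2\ge\mathbb E(U_\infty+D_\infty)^2\ge\mathbb ED_\infty^2=\sigma_p^2+2\omega .$$
This contradicts $\omega>0$ and proves statement 2. □

It remains to prove Theorem 3.

*Proof* If $\liminf\kappa m/d>1$, then Proposition 1 applies for large $d$, and $d^2/(m^2\kappa^3)\le m/d\to0$. Together with Pinsker's inequality and Example 1, this proves statement 1.

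For statement 2, monotonicity allows us to replace $\kappa$ by $\kappa\vee\min(d/m,\sqrt d)^{1/2}$. So assume that $\kappa\to\infty$. Choose $\varepsilon$ so small that $\kappa m\le bd$ for large $d$. The vector of Lemma 5 then satisfies $\|\eta\|^2\le(1+o(1))\kappa d$. Consider the statistic
$$Q_0(y):=b\langle\Sigma^{-1}y,y\rangle-\|y\|^2 .$$
Under the target law, the Wishart distribution of $\Sigma^{-1}$ gives
$$Q_0(\sqrt\kappa Z)=\kappa\|Z\|^2(\chi_N^2/N-1)=O_P(\kappa\sqrt d)=o_P(d).$$
Its conditional distribution given $(S,\eta)$ has scale matrix at most $I/(bN)$, so
$$Q_0(\eta)\le\|\eta\|^2(\chi^2_{N+m}/N-1)\le\frac{bd}L+o_P(d).$$
Finally, conditioning on $(\Sigma,\eta)$ shows that the cross term between $\xi$ and $\eta$ is $O_P(\sqrt{\kappa d})=o_P(d)$, and that
$$Q_0(\xi)=bd-\operatorname{tr}\Sigma+o_P(d)=-\frac{bd}{L-1}+o_P(d).$$
Hence $Q_0(\xi+\eta)\le-bd/(L(L-1))+o_P(d)$, and the distance in (8) tends to one. □
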